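\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\rd}{\operatorname{rd}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{High-dimensional sparse FFT: the optimal number of detection iterations and a dimension-free sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

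\begin{document}
\maketitle

\begin{abstract}
Dimension-incremental sparse FFTs determine the $s$ unknown frequencies of a trigonometric polynomial within a search domain $\Gamma\subset\{-N,\dots,N\}^d$, one component at a time. K\"ammerer, Potts and Volkmer proved that their method fails with probability at most $\varepsilon$ when it uses $\OO(s\log(ds/\varepsilon))$ detection iterations, and they asked whether the factor $s$ can be reduced. We determine the optimal order. It is $\sqrt s\log(d/\varepsilon)$ for arbitrary Fourier coefficients and $\log s\,\log(ds/\varepsilon)$ for polynomially bounded dynamic range.

The estimate behind this result also leads to a new method, which predicts the next component of each frequency and pays mainly for wrong predictions. Given a suitable predictor for $\Gamma$, it needs $\OO(s\log|\Gamma|)$ samples and $\OO(s(d+\log s)\log s)$ arithmetic operations if $N(d+\log N)\lesssim s$. If only $N,d\lesssim s$, both bounds grow by at most a factor logarithmic in $N$. Samples with a logarithmic number of correct digits suffice. For general search domains, this sample complexity was previously obtained with a runtime at least linear in $|\Gamma|$.
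\end{abstract}

\section{Introduction}

Sampling along a rank-1 lattice turns a multivariate Fourier transform into a single one-dimensional FFT. For this reason, rank-1 lattices are a standard tool for the reconstruction of high-dimensional periodic signals. We consider a trigonometric polynomial
\[
p(\bx)=\sum_{\bk\in I}\hat p_{\bk}\,e(\bk\cdot\bx),\qquad \bx\in\T^d=(\mathbb R/\Z)^d,\qquad e(u):=\mathrm e^{2\pi\mathrm iu},
\]
whose support $I=\operatorname{supp}\hat p\neq\emptyset$ is unknown. We are given a search domain $\Gamma$ with $I\subset\Gamma\subset\hat G_N^d:=\{-N,\dots,N\}^d$, $N\ge1$, and a bound $s\ge|I|$ with $2\le s\le|\Gamma|$. The task is to compute $I$ and the coefficients from samples. Throughout the paper,
\begin{equation}\label{eq:aR}
a:=\min_{\bk\in I}|\hat p_{\bk}|,\qquad \sum_{\bk\in I}|\hat p_{\bk}|\le Ra,\qquad \rho:=\min\{\sqrt s,\log R\},
\end{equation}
where $R\ge3$ is called a bound on the dynamic range.

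Several approaches to this problem are known. Prony-type methods \cite{BT88} need only $\OO(s)$ samples. However, they read a whole frequency vector from a single number, so the required number of correct digits grows at least linearly in $d$.

Iwen \cite{Iw13} gave a stable randomized method with $\OO(d^4s\log^4(dN))$ samples and operations. Gross, Iwen, K\"ammerer and Volkmer \cite{GIKV} achieved $\OO(ds\log^c|\Gamma|)$ for both, where $c$ is a constant, given a reconstructing rank-1 lattice for $\Gamma$. For random signals, $\OO(ds)$ samples and $\OO(ds\log s)$ operations suffice on average \cite{CCW}. Recently, Cheraghchi and Lyu \cite{CL26} treated arbitrary signals on dyadic grids with $\OO(ds\log N\log s)$ nonadaptive samples and polynomial runtime. All these sample bounds contain the factor $d$, however small $\Gamma$ is.

K\"ammerer, Krahmer and Volkmer \cite[Theorem 1.1]{KKV} avoided this factor. They need $\OO(s\log|\Gamma|)$ samples for any $\Gamma$ with $N\lesssim s$, but they inspect every element of $\Gamma$. Their dimension-incremental variant \cite[Theorem 1.3]{KKV} has no such cost, but its sample bound is quadratic in $s$ and contains $d$ again. For the special case of frequencies with few non-zero components, fast methods with a weak dependence on $d$ exist in related settings \cite{AZKK,HL}.

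Our starting point is the dimension-incremental method of K\"ammerer, Potts and Volkmer \cite[Algorithm 3]{KPV}, which builds on \cite{PV,Kae}. It repeats each detection step $r$ times with random anchor points and keeps the values above a threshold $\delta\le a/3$. The main result \cite[Theorem 4.6]{KPV} guarantees success with probability $1-\varepsilon$ for $r=\lceil2|I|\log(3d|I|/\varepsilon)\rceil$. The later analyses \cite{KKV,BaTa} also need $r$ at least linear in the sparsity. Whether this is necessary is posed as an open question in \cite[Section 4.2]{KPV}.

Our first contribution answers this question. By Theorem~\ref{thm:upper}, the unchanged algorithm succeeds with
\[
r\asymp\rho\,\log\frac{8ds}{\rho^2\varepsilon}
\]
detection iterations. By Theorem~\ref{thm:lower}, this order is optimal for $\delta=a/3$, simultaneously in $s$, $R$, $d$ and $\varepsilon$. In particular, the factor $s$ can always be replaced by $\sqrt s$.

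Our second contribution is a new dimension-incremental method. It receives $\Gamma$ through a \emph{predictor}, that is, a rule which guesses $k_t$ from $k_1,\dots,k_{t-1}$. Suppose that the predictor errs at most $h$ times on each frequency, and that $N,d\lesssim s$ as in \cite{KPV}. Theorem~\ref{thm:main} shows that $\OO(\omega s(h+\log s))$ samples suffice, where
\begin{equation}\label{eq:omega}
K:=2N+1,\qquad L:=\log K,\qquad \omega:=1+\min\Big\{L,\sqrt{N(d+L)/s}\Big\}.
\end{equation}
Thus $\omega\le1+L$ always, and $\omega=\OO(1)$ if $N(d+L)\lesssim s$. Every predictor has $h\le d$, and every $\Gamma$ has a predictor with $h\le\log_2|\Gamma|$. For full grids, hyperbolic crosses and weighted $\ell_q$-balls, the constant guess $0$ already achieves the latter bound. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
&samples&arithmetic operations\\
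\midrule
\cite[Theorem 4.6]{KPV}&$ds^2N\log^2s$&$d^2s^2N\log^3s$\\
\cite[Theorem 1.3]{KKV}&$ds^2\log^2s$&$d^2s^2N\log^3s$\\
\cite[Theorem 1.1]{KKV}&$s\log|\Gamma|$&$(s\log s+d|\Gamma|)\log|\Gamma|$\\
\cite{GIKV}&$ds\log^c|\Gamma|$&$ds\log^c|\Gamma|$\\
\midrule
Theorem~\ref{thm:upper}, any $R$&$ds^{3/2}N\log s\,\log(2d)$&$d^2s^{3/2}N\log^2s\,\log(2d)$\\
Theorem~\ref{thm:upper}, $R\le s^{\OO(1)}$&$dsN\log^3s$&$d^2sN\log^4s$\\
Corollary~\ref{cor:main}&$\omega s\min\{d+\log s,\log|\Gamma|\}$&$\omega s(d+\log s)\log s$\\
\bottomrule
\end{tabular}
\caption{Complexities for fixed $\varepsilon$ and $N,d\lesssim s$. The last method also calls the predictor $\OO(ds)$ times.}\label{tab}
\end{table}

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:method} describes the new method. Section~\ref{sec:theory} contains the bounds on $r$, the analysis of the new method, and a discussion of its optimality and limitations. Section~\ref{sec:conc} concludes.

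\section{Prerequisites}\label{sec:pre}

We count arithmetic operations, complex exponentials and arguments, rounding, and random draws at unit cost. Writing down a sampling node is regarded as part of taking the sample. Charging it separately adds $\OO(d)$ operations per sample.

\subsection{Shifted random rank-1 lattices}

For $\bz\in\Z^d$ and $M\in\mathbb N$, let $\Lambda=\Lambda(\bz,M)$ be the rank-1 lattice with nodes $j\bz/M$, $0\le j<M$. We call $\ell_\Lambda(\bk):=\bk\cdot\bz\bmod M$ the \emph{bucket} of $\bk$. Let $f$ be a measurable function with $|f-p|\le\eta$ everywhere. For a shift $\by\in\T^d$, one FFT of length $M$ yields
\[
B_\Lambda(\by,l):=\frac1M\sum_{j=0}^{M-1}f\Big(\by+\frac{j\bz}M\Big)\,e\Big(-\frac{jl}M\Big),\qquad 0\le l<M.
\]
By orthogonality,
\begin{equation}\label{eq:alias}
\Big|B_\Lambda(\by,l)-\sum_{\bk\in I:\ \ell_\Lambda(\bk)=l}\hat p_{\bk}\,e(\bk\cdot\by)\Big|\le\eta.
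\end{equation}
Lattice sizes will be measured by the function
\[
\phi(m):=m+\min\{mL,\sqrt{mNL}\}.
\]
It is increasing and concave, and $\sqrt2\,\phi(m)\le\phi(2m)\le2\phi(m)$. In particular, $\sum_{i=0}^j\phi(2^i)\lesssim\phi(2^j)$. The next lemma is standard hashing by primes, cf.\ \cite{Kae}.

\begin{lemma}\label{lem:lattice}
For each integer $i\ge0$ there is a random lattice $\Lambda(\bz,M)$, called a lattice of level $i$, such that $M\le2\max\{2^i,2N\}$, $M\lesssim\phi(2^i)$, and
\[
\PP\big(\ell_\Lambda(\bk)=\ell_\Lambda(\bk')\big)\le2^{-i}\qquad\text{for all distinct }\bk,\bk'\in\hat G_N^d.
\]
\end{lemma}

\begin{proof}
By Chebyshev's estimate, there is $C\ge1$ such that $(Q,2Q]$ contains at least $Q/(C\log Q)$ primes for all $Q\ge2$. Put $Q:=(C+1)2^iL$ and $Q':=\max\{2^i,2N\}$. If $Q'\le Q$, let $M$ be the least prime above $Q'$. Otherwise, let $M$ be a uniformly random prime in $(Q,2Q]$. Choose $\bz$ uniformly in $\{0,\dots,M-1\}^d$. In both cases,
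\[
M\le2\min\{Q,Q'\}\lesssim2^i+\min\{2^iL,N\}\le\phi(2^i).
\]
Fix a non-zero component $\Delta$ of $\bk-\bk'$. Given $M\nmid\Delta$, the buckets coincide with probability $1/M$. This settles the first case, since $|\Delta|\le2N<M$. In the second case, $\Delta$ has at most $L/\log Q$ prime factors above $Q$. Hence the probability is at most $(CL+1)/Q\le2^{-i}$.
\end{proof}

Integers will be read from phases. Let $\rd_M(w,v)$ be a residue $l$ modulo $M$ that minimizes $|w-v\,e(l/M)|$. It is found by rounding an argument. Distinct $M$-th roots of unity have distance at least $4/M$, and therefore
\begin{equation}\label{eq:round}
|w-c\,e(l/M)|\le\theta,\quad|v-c|\le\theta,\quad\theta<|c|/M\qquad\Longrightarrow\qquad\rd_M(w,v)=l.
\end{equation}

\subsection{Dimension-incremental method}\label{sec:kpv}

We recall \cite[Algorithm 3]{KPV} and refer to it as the \emph{anchor method}. For $\mathfrak u\subset\{1,\dots,d\}$, let $\mathcal P_{\mathfrak u}$ be the projection onto the components in $\mathfrak u$, and write $[t]:=\{1,\dots,t\}$. The projected coefficients are the trigonometric polynomials
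\[
g_{\mathfrak u,\bl}(\bx'):=\sum_{\bk\in I:\ \mathcal P_{\mathfrak u}\bk=\bl}\hat p_{\bk}\,e(\mathcal P_{\mathfrak u^c}\bk\cdot\bx'),\qquad \bx'\in\T^{d-|\mathfrak u|}.
\]
A detection step for $\mathfrak u$ draws $r$ fresh independent uniform anchors $\bx'$. For each anchor, it computes $g_{\mathfrak u,\bl}(\bx')$ for all candidates $\bl$ and keeps those of modulus at least $\delta$, or the $s$ largest if there are more. It returns the union over the anchors. The method uses two kinds of detection steps.
\begin{enumerate}
\item For $\mathfrak u=\{t\}$, $1\le t\le d$, the candidates are $\mathcal P_{\{t\}}\Gamma$. A normalized FFT of length at most $K$ gives the exact projected coefficients. The result is called $I^{(t)}$, and $I^{[1]}:=I^{(1)}$.
\item For $\mathfrak u=[t]$, $2\le t\le d$, the candidates are $\Gamma_t:=(I^{[t-1]}\times I^{(t)})\cap\mathcal P_{[t]}\Gamma$. The method makes up to $b$ attempts to construct a reconstructing multiple rank-1 lattice for $\Gamma_t$, and applies the associated transform once per anchor. The result is $I^{[t]}$. For $t=d$ no anchor is needed, and $I^{[d]}$ is the output.
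\end{enumerate}
We use the following facts from \cite[Algorithm 2, Lemma 4.5 and Section 4.1]{KPV}. Let $n:=\max\{|\Gamma_t|,K\}$. The multiple lattice has $\OO(n\log n)$ nodes. Each attempt and each transform takes $\OO(n(d+\log n)\log n)$ operations. Each attempt succeeds with conditional probability at least $1/2$. If an attempt succeeds and $\mathcal P_{[t]}I\subset\Gamma_t$, then the transform returns the exact projected coefficients.

\subsection{Two inequalities for univariate polynomials}

Let $g\not\equiv0$ be a trigonometric polynomial on $\T$, and let $c$ be the coefficient of its largest frequency. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\int_\T\log|g(x)|\,\mathrm dx\ge\log|c|.
\end{equation}
We also need Nazarov's complete version of Tur\'an's lemma \cite{Naz}, in the form stated in \cite[Theorem 10]{BSW}. There is an absolute constant $A>0$ such that, if $g$ has at most $n$ terms and $E\subset\T$ has measure $|E|\ge1/3$, then
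\begin{equation}\label{eq:nazarov}
\int_\T|g|^2\le\mathrm e^{An(1-|E|)}\int_E|g|^2.
\end{equation}

\section{Method}\label{sec:method}

\subsection{Predictors}

A predictor is a map $\pi$ that assigns a value in $\{-N,\dots,N\}$ to each prefix $(k_1,\dots,k_{t-1})$, including the empty one. A \emph{mistake} on $\bk$ is an index $t$ with $\pi(k_1,\dots,k_{t-1})\ne k_t$. Part (i) of the next lemma is the halving argument of online learning \cite{Lit}.

\begin{lemma}\label{lem:pred}
In both of the following cases, $\pi$ makes at most $\min\{d,\log_2|\Gamma|\}$ mistakes on every $\bk\in\Gamma$.
\begin{enumerate}
\item[(i)] $\Gamma$ is arbitrary, and $\pi$ returns a most frequent next component among the elements of $\Gamma$ with the given prefix.
\item[(ii)] $\Gamma$ is closed under replacing components by $0$, and $\pi\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), each mistake at least halves the number of elements of $\Gamma$ that share the current prefix of $\bk$. In case (ii), an element with $h$ non-zero components generates $2^h$ elements of $\Gamma$.
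\end{proof}

The predictor in (i) depends only on $\Gamma$. If $\Gamma$ is given by an ordered decision diagram, it can be tabulated once by counting paths. The number of operations for this is linear in the size of the diagram, which may be exponentially smaller than $|\Gamma|$.

\subsection{Algorithm}

Step 1 below separates the terms of $p$ without determining their frequencies. It produces one \emph{record} per term. The record approximates $\hat p_{\bk}e(\bk\cdot\by)$ for a few shifts $\by$, and these values reveal the buckets of $\bk$ and a short label. Step 2 treats the components $t=1,\dots,d$ in turn. It shifts the samples in direction $t$ and subtracts the predicted effect of the shift. Only the wrongly predicted terms remain, and small lattices suffice to correct them.

Reading frequencies from shifted lattices is known from \cite{CCW,GIKV}. Subtracting known terms from buckets while the number of buckets decreases geometrically is known from \cite{HIKP}.

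\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Reconstruction by prediction and correction.
\smallskip\hrule\smallskip

\noindent\emph{Input:} $d$, $N$, $s$, a predictor $\pi$, a number $\eta\ge0$, and a black box $f$ with $|f-p|\le\eta$.

\smallskip\noindent\textbf{Step 0.} Set $\theta:=64s^2\eta$ and
\[
J':=\lceil\log_2(16s)\rceil,\quad J:=\lceil\log_2(16ds)\rceil,\quad r_0:=\lceil\log_2(32(s+d)(J+1))\rceil,\quad M_*:=4^JK.
\]
Draw independently
\begin{itemize}
\item lattices $\Lambda'_0,\dots,\Lambda'_{J'}$ and $\Lambda_0,\dots,\Lambda_J$, where the index is the level,
\item a uniform $\bz_*\in\{0,\dots,M_*-1\}^d$, and put $\by_*:=\bz_*/M_*$,
\item uniform test points $\bxi_1,\dots,\bxi_{r_0}\in\T^d$.
\end{itemize}
Let $Y$ be the list of $\bzero$, $\by_*$, the test points, and the points $\bz/M$ of all drawn lattices $\Lambda(\bz,M)$.

\smallskip\noindent\textbf{Step 1.} Start without records. For $i=J',J'-1,\dots,0$:
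\begin{enumerate}
\item[(a)] For all $\by\in Y$ and all buckets $l$ of $\Lambda_i'$, compute
\[
\beta(\by,l):=B_{\Lambda'_i}(\by,l)-\sum_{v:\ \ell_{\Lambda'_i}(v)=l}v(\by),
\]
where $v$ runs over the existing records.
\item[(b)] Create a record $v:=(\beta(\by,l))_{\by\in Y}$ for each $l$ that passes the test
\begin{equation}\label{eq:test1}
|\beta(\bzero,l)|>\theta\quad\text{and}\quad\big||\beta(\bxi_\nu,l)|-|\beta(\bzero,l)|\big|\le2\theta\quad\text{for all }\nu.
\end{equation}
Store its label $\rd_{M_*}(v(\by_*),v(\bzero))$ and its buckets $\ell_\Lambda(v):=\rd_M(v(\bz/M),v(\bzero))$ for all drawn lattices $\Lambda=\Lambda(\bz,M)$.
\end{enumerate}
Abort if there are more than $s$ records or if two labels coincide. Sort the records by label and give each of them an empty prefix.

\smallskip\noindent\textbf{Step 2.} For $t=1,\dots,d$, let $\bu_t$ be the $t$-th unit vector divided by $K$, and let $\gamma_v^0$ be the prediction for the prefix of $v$. Perform the following trials $j=0,1,\dots,J$ until one is accepted, and abort if none is.
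\begin{enumerate}
\item[(a)] Reset all guesses to $\gamma_v:=\gamma_v^0$.
\item[(b)] For $i=j,j-1,\dots,0$, compute for $\by\in\{\bzero,\by_*\}$ and all buckets $l$ of $\Lambda_i$
\[
\beta(\by,l):=B_{\Lambda_i}(\by+\bu_t,l)-\sum_{v:\ \ell_{\Lambda_i}(v)=l}v(\by)\,e(\gamma_v/K).
\]
Then treat each $l$ with $|\beta(\bzero,l)|>\theta$ as follows. If a record $v$ has the label $\rd_{M_*}(\beta(\by_*,l),\beta(\bzero,l))$ and $\ell_{\Lambda_i}(v)=l$, update
\[
\gamma_v:=\rd_K\big(\beta(\bzero,l)+v(\bzero)e(\gamma_v/K),\ v(\bzero)\big)\in\{-N,\dots,N\}.
\]
\item[(c)] Accept the trial, and append each $\gamma_v$ to the prefix of $v$, if
\begin{equation}\label{eq:test2}
\Big|f(\bxi_\nu+\bu_t)-\sum_vv(\bxi_\nu)\,e(\gamma_v/K)\Big|\le\theta\quad\text{for all }\nu.
\end{equation}
\end{enumerate}
\noindent\emph{Output:} the completed prefixes, with the values $v(\bzero)$ as coefficients.
\smallskip\hrule\medskip

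\section{Theoretical results}\label{sec:theory}

\subsection{Large values of sparse trigonometric polynomials}

The estimates in \cite{KPV,BaTa} compare a moment of $|g|$ with its supremum. We use the mean of $\log|g|$ instead. Inequalities \eqref{eq:jensen} and \eqref{eq:nazarov} were combined before in \cite[Section 5.2]{BSW}, for a prediction problem. For real polynomials of given \emph{degree}, the corresponding extremal problem was solved by Arestov and Mendelev \cite{AM}.

\begin{lemma}\label{lem:large}
Let $g$ be a trigonometric polynomial on $\T^m$ with at most $n$ terms. Suppose that the coefficient of its lexicographically largest frequency has modulus at least $\alpha>0$. For $\lambda\ge1$ and uniform $\boldsymbol X\in\T^m$, let $\mu:=\PP(|g(\boldsymbol X)|\ge\alpha\mathrm e^{-\lambda})$.
\begin{enumerate}
\item[(i)] If $\|g\|_\infty\le Q\alpha$, then $\mu\ge\lambda/(\lambda+\log Q)$. In particular, $\PP(|g(\boldsymbol X)|\ge\alpha/Q)\ge1/2$ if $Q\ge\mathrm e$.
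\item[(ii)] In any case, $\mu\ge\min\{2/3,\sqrt{\lambda/(An)}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $D$, put $\bz:=(D^{m-1},\dots,D,1)$. Then $\bk\mapsto\bk\cdot\bz$ is strictly increasing on the lexicographically ordered frequencies of $g$. Hence, for every $\bx$, the univariate polynomial $\tau\mapsto g(\bx+\tau\bz)$ satisfies the same hypotheses. The point $\bx+\tau\bz$ is uniform if $\bx$ and $\tau$ are independent and uniform. So it suffices to treat $m=1$.

Let $F:=\{|g|\ge\alpha\mathrm e^{-\lambda}\}$. By \eqref{eq:jensen},
\[
0\le\int_\T\log(|g|/\alpha)\le\mu\log Q-(1-\mu)\lambda.
\]
This proves (i) and shows that $\mu>0$.

For (ii), scale $g$ so that $\alpha=\mathrm e^\lambda$, and assume $\mu\le2/3$. Since $|g|<1$ outside $F$, inequality \eqref{eq:nazarov} gives $\int_\T|g|^2\le\mathrm e^{An\mu}$. By \eqref{eq:jensen} and the concavity of the logarithm,
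\[
\lambda\le\int_F\log|g|\le\frac\mu2\log\Big(\frac1\mu\int_F|g|^2\Big)\le\frac{An\mu^2}2+\frac\mu2\log\frac1\mu\le\frac{An\mu^2}2+\frac\lambda2 .
\]
Thus $\mu^2\ge\lambda/(An)$.
\end{proof}

Both bounds have the right order, even if \emph{all} coefficients have modulus at least $\alpha$. The example is the Dolph--Chebyshev window \cite{Dol}. To bound its coefficients, we write it with the transfer matrix of the Ising chain.

\begin{lemma}\label{lem:example}
Let $\lambda\ge1$, and let $n\ge16\lambda$ be an integer. There is a polynomial $g(x)=\sum_{j=0}^n\hat g_je(jx)$ with positive coefficients such that
\[
\min_j\hat g_j=1,\qquad\sum_j\hat g_j\le2\mathrm e^{\pi\sqrt{\lambda n}},\qquad\PP\big(|g(X)|\ge\mathrm e^{-\lambda}\big)\le2\sqrt{\lambda/n}\le\tfrac12.
\]
\end{lemma}

\begin{proof}
Put $u:=\pi\sqrt{\lambda/n}\le\pi/4$, $\sigma:=\sin u$, and
\[
V(x):=\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}\begin{pmatrix}1&0\\0&e(x)\end{pmatrix},\qquad
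g(x):=\operatorname{tr}V(x)^n=\sum_{w\in\{0,1\}^n}\sigma^{c(w)}e(|w|x).
\]
Here $|w|$ is the number of ones in $w$, and $c(w)$ is the number of cyclically adjacent unequal letters. Clearly $\hat g_0=\hat g_n=1$. For $0<j<n$, the $n$ rotations of a block of $j$ ones give $\hat g_j\ge n\sigma^2\ge n(2u/\pi)^2=4\lambda$. Moreover,
\[
\sum_j\hat g_j=g(0)=(1+\sigma)^n+(1-\sigma)^n\le2\mathrm e^{nu}.
\]
The matrix $V(x)/(e(x/2)\cos u)$ has determinant $1$ and trace $2\cos(\pi x)/\cos u$. For $u/\pi\le x\le1-u/\pi$, this trace lies in $[-2,2]$, so both eigenvalues have modulus $1$. For these $x$,
\[
|g(x)|\le2\cos^nu\le2\mathrm e^{-nu^2/2}=2\mathrm e^{-\pi^2\lambda/2}<\mathrm e^{-\lambda}.
\]
The remaining set has measure $2u/\pi=2\sqrt{\lambda/n}$.
\end{proof}

\subsection{Number of detection iterations}

Let $C_0:=\max\{2,\sqrt A\}$, and recall $a$, $R$ and $\rho$ from \eqref{eq:aR}.

\begin{theorem}\label{thm:upper}
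Let $\varepsilon\in(0,1)$. Apply the anchor method with $0<\delta\le a/3$, with $b:=\lceil\log_2(2d/\varepsilon)\rceil$, and with
\begin{equation}\label{eq:r}
r\ge C_0\,\rho\,\log\frac{8ds}{\rho^2\varepsilon}\qquad\text{or}\qquad r\ge\Big(1+\frac{\log R}{\log(a/\delta)}\Big)\log\frac{4ds}\varepsilon .
\end{equation}
With probability at least $1-\varepsilon$, it returns $I$ and the exact coefficients, using $\OO(drsN\log(sN))$ samples and $\OO(drsN(d+\log(sN))\log(sN))$ arithmetic operations. In particular, $r=\lceil C_0\sqrt s\log(8d/\varepsilon)\rceil$ suffices for arbitrary coefficients.
\end{theorem}

\begin{proof}
Fix one of the at most $2d$ detection steps that use anchors, with component set $\mathfrak u$. For $\bl\in\mathcal P_{\mathfrak u}I$, let $n_{\bl}$ be the number of terms of $g_{\mathfrak u,\bl}$, so that $\sum_{\bl}n_{\bl}\le s$. Call $\bl$ \emph{missed} if $|g_{\mathfrak u,\bl}|<\delta$ at all $r$ anchors. We apply Lemma~\ref{lem:large} with $\alpha=a$ and $\lambda=\log(a/\delta)\ge1$.

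Consider the first choice of $r$. One anchor reaches the threshold with probability at least
\[
\max\Big\{\frac1{2\log R},\ \frac1{C_0\sqrt{n_{\bl}}}\Big\}\ge\frac{\kappa_{\bl}}{C_0\rho},\qquad \kappa_{\bl}:=\max\Big\{1,\frac\rho{\sqrt{n_{\bl}}}\Big\}.
\]
Put $\tau:=r/(C_0\rho)\ge\log8>2$. Since $\kappa_{\bl}-1\ge\log\kappa_{\bl}$,
\[
\PP(\bl\text{ is missed})\le\mathrm e^{-\tau\kappa_{\bl}}\le\mathrm e^{-\tau}\kappa_{\bl}^{-2}\le\mathrm e^{-\tau}n_{\bl}/\rho^2.
\]
The sum over $\bl$ is at most $\mathrm e^{-\tau}s/\rho^2\le\varepsilon/(8d)$. For the second choice of $r$, Lemma~\ref{lem:large}(i) bounds this sum by $s\exp(-r\lambda/(\lambda+\log R))\le\varepsilon/(4d)$. In both cases, a miss occurs in some step with probability at most $\varepsilon/2$. Some lattice search fails with probability at most $d2^{-b}\le\varepsilon/2$.

Suppose that neither happens. A projected coefficient vanishes identically if $\bl\notin\mathcal P_{\mathfrak u}I$. So a detection step with exact values keeps no false candidate, and the restriction to $s$ values removes nothing. Hence $I^{(t)}=\mathcal P_{\{t\}}I$ for all $t$. If $I^{[t-1]}=\mathcal P_{[t-1]}I$, then $\mathcal P_{[t]}I\subset\Gamma_t$, the transform is exact, and $I^{[t]}=\mathcal P_{[t]}I$. For $t=d$ this uses only $\delta\le a$. By induction, the output is correct and $|\Gamma_t|\le sK$. The complexities follow from Section~\ref{sec:kpv} and $b\lesssim r$. For the last assertion, take $R$ so large that $\rho=\sqrt s$.
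\end{proof}

The first choice in \eqref{eq:r} is optimal up to a constant factor. The condition $R\ge s$ below is natural, since it holds for every polynomial with $s$ terms.

\begin{theorem}\label{thm:lower}
There is an absolute constant $s_0$ with the following property. Let $d\ge3$, $s\ge s_0$, $N\ge s$, $R\ge s$ and $0<\varepsilon\le1/4$. There is a polynomial $p$ with $|I|\le s$, $I\subset\Gamma=\hat G_N^d$ and \eqref{eq:aR}, for which the anchor method with $\delta=a/3$ has failure probability at most $\varepsilon$ only if
\[
r\ge\frac\rho{240}\log\frac{8ds}{\rho^2\varepsilon}.
\]
\end{theorem}

\begin{proof}
We have $\rho\ge\log s$, so we may assume $\rho\ge34$. Put
\[
\lambda:=\log3,\qquad n:=\lfloor\rho^2/64\rfloor,\qquad m:=\lceil\sqrt s/\rho\rceil\le2\sqrt s/\rho.
\]
Then $n\ge18\ge16\lambda$. With $g$ from Lemma~\ref{lem:example}, define
\[
p(\bx):=\sum_{j=0}^{m-1}e\big(j(x_1+\dots+x_{d-2})\big)\,g(x_{d-1}+jx_d).
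\]
The frequencies $(j,\dots,j,i,ij)$, $0\le j<m$, $0\le i\le n$, are distinct. Their number is $m(n+1)\le s$, they lie in $\hat G_N^d$, and $a=1$. Since $\pi\sqrt{\lambda n}\le\rho/2$, the coefficients sum to at most $2m\mathrm e^{\rho/2}\le\sqrt{sR}\le R$.

For $t\le d-2$ we have $|g_{\{t\},j}|=|g(x_{d-1}+jx_d)|$. Let $E_{t,j}$ be the event that this value is below $1/3$ at all $r$ anchors of the step for $\{t\}$. On $E_{t,j}$ we have $j\notin I^{(t)}$, and the output is wrong.

These $D:=(d-2)m$ events have a common probability $q$. As $n\ge\rho^2/128$, one anchor reaches the threshold with probability $\mu\le\min\{1/2,24/\rho\}$. Therefore
\[
q=(1-\mu)^r\ge\mathrm e^{-2\mu r}\ge\mathrm e^{-48r/\rho}.
\]
The events are also pairwise independent. Indeed, different $t$ use different anchors. For $j\ne j'$, the pair $(x_{d-1}+jx_d,\,x_{d-1}+j'x_d)$ is uniform on $\T^2$, because it is the image of $(x_{d-1},x_d)$ under a surjective homomorphism.

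Let $Z$ be the number of events that occur. By the Cauchy--Schwarz inequality,
\[
\varepsilon\ge\PP(Z>0)\ge\frac{(\EE Z)^2}{\EE Z^2}\ge\frac{Dq}{1+Dq}.
\]
Hence $Dq\le4\varepsilon/3$. Since $D\ge d\sqrt s/(3\rho)$, we obtain
\[
r\ge\frac\rho{48}\log X,\qquad X:=\frac{d\sqrt s}{4\rho\varepsilon}\ge3.
\]
Finally, $8ds/(\rho^2\varepsilon)=128\varepsilon X^2/d\le X^5$.
\end{proof}

\subsection{Analysis of Algorithm 1}

The first lemma controls a pass through lattices of decreasing level.

\begin{lemma}\label{lem:peel}
Let $w_j,w_{j-1},\dots,w_{-1}$ be random non-negative integers, adapted to $\sigma$-algebras $\mathcal F_j\subset\dots\subset\mathcal F_{-1}$, where $w_j$ is deterministic. If $\EE[w_{i-1}\mid\mathcal F_i]\le\frac32w_i^22^{-i}$ for $0\le i\le j$, then $\PP(w_{-1}>0)\le9w_j^24^{-j}$.
\end{lemma}

\begin{proof}
For $x_i:=3w_i2^{-i}$, the hypothesis reads $\EE[x_{i-1}\mid\mathcal F_i]\le x_i^2$. Since $\min\{1,x^2\}\le\min\{1,x\}$ for $x\ge0$, it follows that
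\[
\EE\big[\min\{1,x_{i-1}^2\}\mid\mathcal F_i\big]\le\min\{1,x_i^2\}.
\]
Hence $\PP(w_{-1}>0)=\EE\min\{1,x_{-1}^2\}\le x_j^2$.
\end{proof}

From now on, $f$ is a fixed measurable function with
\begin{equation}\label{eq:noise}
|f-p|\le\eta\le\frac a{2^{16}d^2s^4K^2R^3}.
\end{equation}
For exact samples we take $\eta=0$, and then there is no condition on the coefficients. Since $M_*<2^{10}d^2s^2K$, assumption \eqref{eq:noise} implies
\begin{equation}\label{eq:theta}
\theta<\frac a{KM_*R^3}.
\end{equation}
By Lemma~\ref{lem:lattice}, all drawn lattices have size at most $M_*$.

We first study the \emph{ideal run}, in which the two tests are replaced by correct answers. In Step 1, a bucket passes exactly if it contains precisely one unrecorded frequency of $I$, and the new record belongs to that frequency. In Step 2, a trial is accepted exactly if all guesses are correct. Let $j_t$ be the index of the last trial for component $t$.

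\begin{lemma}\label{lem:ideal}
Assume \eqref{eq:noise}, and let $\pi$ make at most $h$ mistakes on each $\bk\in I$. Throughout the ideal run, the records $v_{\bk}$ satisfy
\begin{equation}\label{eq:err}
\eta+\sum_{\bk\text{ recorded}}|v_{\bk}(\by)-\hat p_{\bk}e(\bk\cdot\by)|\le\theta\qquad\text{for all }\by\in Y.
\end{equation}
The sets of recorded frequencies and the guesses do not depend on the test points. With probability at least $4/5$, the ideal run returns $I$ and satisfies
\begin{equation}\label{eq:work}
\sum_{t=1}^d\phi(2^{j_t})\lesssim d\,\phi(1+sh/d).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Errors in Step 1.} Let $E$ be the maximum over $\by\in Y$ of the sum in \eqref{eq:err}. Suppose that the stored buckets of the existing records are correct. By \eqref{eq:alias}, the error of a new record is at most $\eta$ plus the errors of the old records in its bucket. New records come from distinct buckets, so one lattice increases $E$ to at most $2E+s\eta$. There are $J'+1$ lattices and $2^{J'}<32s$. Hence
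\[
E\le(2^{J'+1}-1)s\eta\le\theta-\eta.
\]
By \eqref{eq:round} and \eqref{eq:theta}, each new record $v_{\bk}$ receives the correct buckets and the label $\bk\cdot\bz_*\bmod M_*$. This proves \eqref{eq:err} by induction.

\emph{Success of Step 1.} Let $w_i$ be the number of unrecorded frequencies before $\Lambda'_i$ is used. A frequency stays unrecorded only if it shares its bucket with another unrecorded one. By Lemma~\ref{lem:lattice}, the conditional mean of $w_{i-1}$ is at most $w_i^22^{-i}$. By Lemma~\ref{lem:peel}, some frequency is never recorded with probability at most $9s^24^{-J'}\le9/256$.

A congruence $\Delta z\equiv c\pmod{M_*}$ with $0<|\Delta|\le2N$ has at most $2N$ solutions. So two labels coincide with probability at most $\binom s2\,2N/M_*\le1/512$.

Now fix $\Lambda'_0,\dots,\Lambda'_{J'}$ and $\bz_*$ such that neither failure occurs. This determines the labels and all values $v_{\bk}(\bzero)$ and $v_{\bk}(\by_*)$. The lattices $\Lambda_0,\dots,\Lambda_J$ remain independent.

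\emph{One correction pass in Step 2.} Write $\gamma_{\bk}$ for the guess of $v_{\bk}$, and put
\[
W:=\{\bk\in I:\gamma_{\bk}\ne k_t\},\qquad c_{\bk}:=\hat p_{\bk}\big(e(k_t/K)-e(\gamma_{\bk}/K)\big).
\]
Then $|c_{\bk}|\ge4a/K$ for $\bk\in W$. By \eqref{eq:alias} and \eqref{eq:err},
\[
\Big|\beta(\by,l)-\sum_{\bk\in W:\ \ell_{\Lambda_i}(\bk)=l}c_{\bk}\,e(\bk\cdot\by)\Big|\le\theta.
\]
A bucket can change only one guess, and only a guess of one of its own records. There are three cases.
\begin{itemize}
\item If the bucket contains no element of $W$, then $|\beta(\bzero,l)|\le\theta$ and nothing changes.
\item If it contains exactly one $\bk\in W$, then $|\beta(\bzero,l)|>\theta$, and the label of $\bk$ is read correctly by \eqref{eq:round} and \eqref{eq:theta}. The number $\beta(\bzero,l)+v_{\bk}(\bzero)e(\gamma_{\bk}/K)$ is the bucket value minus the contributions of the other records. It is therefore within $\theta$ of $\hat p_{\bk}e(k_t/K)$, and the update gives $\gamma_{\bk}=k_t$.
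\item If it contains at least two elements of $W$, it creates at most one further wrong guess.
\end{itemize}
Let $X$ be the number of elements of $W$ that share a bucket with another element of $W$. Then at most $3X/2$ guesses are wrong after the pass. Within trial $j$, the set $W$ before the pass with $\Lambda_i$ depends only on $\Lambda_j,\dots,\Lambda_{i+1}$. The conditional mean of $X$ is thus at most $|W|^22^{-i}$. None of these decisions, nor those of Step 1, involves a test point.

\emph{Success and cost of Step 2.} Let $m_t$ be the number of $\bk\in I$ on which $\pi$ makes a mistake at index $t$. Then $m_t\le s$ and $\sum_tm_t\le sh$. Consider trial $j$ for component $t$, started from the true prefixes. By Lemma~\ref{lem:peel}, it ends with a wrong guess with probability at most $9m_t^24^{-j}$. Hence Step 2 aborts with probability at most $9ds^24^{-J}\le9/256$.

Put $j_t:=0$ if component $t$ is not reached. The event $j_t\ge j$ requires that trial $j-1$ fails, so
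\[
\EE\,2^{j_t}\le1+\sum_{j\ge1}2^j\min\{1,36m_t^24^{-j}\}\lesssim1+m_t.
\]
By concavity, $\EE\sum_t\phi(2^{j_t})\lesssim d\phi(1+sh/d)$. By Markov's inequality, \eqref{eq:work} with a suitable constant fails with probability at most $1/8$. The four failure probabilities sum to $101/512<1/5$.
\end{proof}

Next, Lemma~\ref{lem:large} shows that logarithmically many test points suffice, however many terms are involved.

\begin{lemma}\label{lem:tests}
Under \eqref{eq:noise}, Algorithm 1 coincides with its ideal run with probability at least $31/32$.
\end{lemma}

\begin{proof}
Fix all random choices except the test points, and evaluate both tests on the data of the ideal run. By Lemma~\ref{lem:ideal}, the polynomials $g$ and $G$ below are then fixed.

For the test \eqref{eq:test1}, let $g$ be the sum of the unrecorded terms of $p$ in bucket $l$. By \eqref{eq:alias} and \eqref{eq:err}, we have $|\beta(\by,l)-g(\by)|\le\theta$ on $Y$. If $g=0$, the bucket is rejected. If $g$ has one term, it is accepted, since $|g|$ is constant and at least $a>2\theta$.

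Otherwise, put $G:=|g|^2-|g(\bzero)|^2$. Let $\bk^+$ and $\bk^-$ be the lexicographically largest and smallest frequencies of $g$. The largest frequency of $G$ is $\bk^+-\bk^-\ne\bzero$, and it arises from this pair only. Its coefficient thus has modulus at least $a^2$, while $\|G\|_\infty\le R^2a^2$. By Lemma~\ref{lem:large}(i), a test point $\bxi$ satisfies $|G(\bxi)|\ge a^2/R^2$ with probability at least $1/2$. In that case,
\[
\big||g(\bxi)|-|g(\bzero)|\big|\ge\frac{|G(\bxi)|}{2Ra}\ge\frac a{2R^3}>4\theta,
\]
and the bucket is rejected.

For the test \eqref{eq:test2}, put $G(\by):=\sum_{\bk\in W}c_{\bk}e(\bk\cdot\by)$, with $W$ and $c_{\bk}$ as in the previous proof. The left-hand side of \eqref{eq:test2} differs from $|G(\bxi_\nu)|$ by at most $\theta$. So the trial is accepted if $W=\emptyset$. Otherwise, Lemma~\ref{lem:large}(i) applies with $\alpha=4a/K$ and $Q=RK/2$. With probability at least $1/2$, a test point satisfies $|G(\bxi)|\ge8a/(RK^2)>2\theta$, and the trial is rejected.

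The ideal run meets at most $s(J+1)$ buckets with several unrecorded terms and at most $d(J+1)$ trials. Each is misjudged with probability at most $2^{-r_0}$. A union bound completes the proof.
\end{proof}

We can now state the main result for the new method.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$ and $N,d\lesssim s$, and let $\omega$ be as in \eqref{eq:omega}. Suppose that we are given
\begin{itemize}
\item a predictor and a number $h$ such that it makes at most $h$ mistakes on each $\bk\in I$,
\item exact samples of $p$, or a number $\eta$ and samples of a function $f$ satisfying \eqref{eq:noise}.
\end{itemize}
Then there is a randomized algorithm that, with probability at least $1-\varepsilon$, returns $I$ and all coefficients with error at most $91s^2\eta$. It always uses at most
\[
\OO\Big(\omega s(h+\log s)\log\frac2\varepsilon\Big)\ \text{samples},\qquad
\OO\Big(s\big(d+\omega(h+\log s)\big)\log s\,\log\frac2\varepsilon\Big)\ \text{operations},
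\]
and $\OO(ds\log(2/\varepsilon))$ calls of the predictor.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:ideal} and~\ref{lem:tests}, with probability at least $4/5-1/32>3/4$ one run of Algorithm 1 returns $I$, has coefficient errors at most $\theta$, and satisfies \eqref{eq:work}. Call such a run good. We bound its cost, noting that $J$, $r_0$, $|Y|$, $L$ and $\log M_*$ are all $\OO(\log s)$.

Step 0 needs the primes up to $\OO(ds)$ and takes $\OO(ds\log s)$ operations. Step 1 takes $\OO(\phi(s)\log s)$ samples and $\OO(\phi(s)\log^2s)$ operations.

In Step 2, component $t$ takes $\OO(\log s+\phi(2^{j_t}))$ samples. For the operation count, we compute the sums over records only once with the predicted guesses $\gamma_v^0$, for each test point and for each lattice when it is first used. This costs $\OO(s\log s+\phi(2^{j_t}))$. In trial $j$, at most $\OO(\phi(2^j))$ guesses differ from the predictions, and we keep them in a list. Adjusting the stored sums then costs $\OO(\phi(2^j))$ per lattice and per test point. Together with the FFTs and the binary searches for labels, trial $j$ costs $\OO(\phi(2^j)\log s)$. Component $t$ therefore takes $\OO((s+\phi(2^{j_t}))\log s)$ operations.

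Put $H:=s(h+\log s)$, so that $d+sh\lesssim H$ and $L/H\lesssim1/s$. Then
\begin{align*}
d\,\phi(1+sh/d)&\lesssim d\,\phi(H/d)=H\Big(1+\min\big\{L,\sqrt{dNL/H}\big\}\Big)\lesssim\omega H,\\
\phi(s)\log s&=s\log s\,\Big(1+\min\big\{L,\sqrt{NL/s}\big\}\Big)\le\omega H.
\end{align*}
Also $d\log s\lesssim H$. A good run thus takes $\OO(\omega H)$ samples, $\OO((ds+\omega H)\log s)$ operations and at most $ds$ predictor calls. We stop any run that exceeds these bounds.

Finally, perform $\lceil8\log(2/\varepsilon)\rceil$ independent runs. By Hoeffding's inequality, more than half of them are good with probability at least $1-\varepsilon$. Return the frequency set produced by a majority of the runs. Sorting the sets and finding the majority costs $\OO(ds\log s)$ per run. For each coefficient, take the medians of the real and imaginary parts over the runs that produced this set. The good runs form a majority of these, so the error is at most $\sqrt2\,\theta\le91s^2\eta$.
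\end{proof}

Since $s\le|\Gamma|$, Lemma~\ref{lem:pred} gives the following consequence.

\begin{corollary}\label{cor:main}
Let $\Gamma\subset\hat G_N^d$ be arbitrary, and use a predictor from Lemma~\ref{lem:pred} in Theorem~\ref{thm:main}. For fixed $\varepsilon$, the algorithm needs $\OO(\omega s\min\{d+\log s,\log|\Gamma|\})$ samples and $\OO(\omega s(d+\log s)\log s)$ arithmetic operations.\qed
\end{corollary}

\subsection{Discussion}

The second choice in \eqref{eq:r} has explicit constants. In \cite[Example 5.1]{KPV}, one has $10^{-6}\le|\hat p_{\bk}|\le\sqrt2$, $\delta=10^{-12}$, $s\le10^5$ and $d\le30$. Hence $1+\log R/\log(a/\delta)<3$. For $\varepsilon=0.01$, Theorem~\ref{thm:upper} is satisfied with $r=63$, whereas \cite[Theorem 4.6]{KPV} requires more than $4\cdot10^6$ iterations in the largest case.

A counting argument shows how close Theorem~\ref{thm:main} is to optimal. Consider the polynomials $\sum_{\bk\in I}e(\bk\cdot\bx)$ with $I\subset\Gamma$ and $|I|=s$. For $0<\eta\le1$, round their values to $\eta(\Z+\mathrm i\Z)$. A sample then has at most $(3s/\eta)^2$ possible values. For fixed random choices, an algorithm with $n$ samples has at most $(3s/\eta)^{2n}$ possible outputs, even if it is adaptive. Success probability $1/2$ therefore requires
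\[
(3s/\eta)^{2n}\ge\frac12\binom{|\Gamma|}s .
\]
At the largest noise level allowed by \eqref{eq:noise}, we have $\log(1/\eta)\lesssim\log s$. So $n\gtrsim s\log|\Gamma|/\log s$ whenever $|\Gamma|\ge s^2$. For every such $\Gamma$, Corollary~\ref{cor:main} is optimal up to a factor $\OO(\omega\log s)$.

For some search domains the bounds match. Let $\Gamma$ consist of the vectors with at most $h$ non-zero components, where $\log s\le h\le d$. Suppose that $N\ge s^c$ for a fixed $c>0$ and that $N(d+L)\lesssim s$. Since $|\Gamma|\ge K^h$, both the upper and the lower bound have order $sh$.

Theorem~\ref{thm:main} has three limitations. First, it concerns sparse polynomials with perturbations as small as in \eqref{eq:noise}. It does not provide the best $s$-term guarantees of \cite{GIKV,CL26}. Second, the predictor of Lemma~\ref{lem:pred}(i) is a stronger form of access to $\Gamma$ than the membership tests in \cite{KPV}. No such access is needed in case (ii), or for the bound with $h=d$. Third, we do not know whether the factor $\omega$ can be removed for all $N,d\lesssim s$.

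\section{Conclusion}\label{sec:conc}

We determined the optimal order of the number of detection iterations in the dimension-incremental sparse FFT of \cite{KPV}. It follows from an order-sharp estimate for the measure of the set on which a sparse trigonometric polynomial exceeds a fraction of its smallest coefficient. The same estimate allows predicted frequency components to be verified with few samples. This gives a sparse FFT whose sample complexity is governed by $s\log|\Gamma|$ and whose arithmetic complexity is nearly linear in the output size $ds$. We have not tested the new method numerically.

\begin{thebibliography}{99}\small
\bibitem{AZKK} A.~Amrollahi, A.~Zandieh, M.~Kapralov, A.~Krause. Efficiently learning Fourier sparse set functions. \emph{NeurIPS}, 2019.
\bibitem{AM} V.~V.~Arestov, A.~S.~Mendelev. Trigonometric polynomials deviating the least from zero in measure and related problems. arXiv:0912.3670.
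\bibitem{BaTa} F.~Bartel, F.~Taubert. Nonlinear approximation with subsampled rank-1 lattices. arXiv:2303.17541.
\bibitem{BT88} M.~Ben-Or, P.~Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. \emph{STOC}, 1988.
\bibitem{BSW} A.~Borichev, M.~Sodin, B.~Weiss. Spectra of stationary processes on $\Z$. arXiv:1701.03407.
\bibitem{CL26} M.~Cheraghchi, J.~Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.
\bibitem{CCW} B.~Choi, A.~Christlieb, Y.~Wang. High-dimensional sparse Fourier algorithms. \emph{Numer. Algorithms} 87, 2021.
\bibitem{Dol} C.~L.~Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE} 34, 1946.
\bibitem{GIKV} C.~Gross, M.~Iwen, L.~K\"ammerer, T.~Volkmer. Sparse Fourier transforms on rank-1 lattices for the rapid and low-memory approximation of functions of many variables. arXiv:2012.09889.
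\bibitem{HIKP} H.~Hassanieh, P.~Indyk, D.~Katabi, E.~Price. Nearly optimal sparse Fourier transform. \emph{STOC}, 2012.
\bibitem{HL} J.~van der Hoeven, G.~Lecerf. Fast interpolation of multivariate polynomials with sparse exponents. \emph{J. Complexity} 87, 2025.
\bibitem{Iw13} M.~A.~Iwen. Improved approximation guarantees for sublinear-time Fourier algorithms. \emph{Appl. Comput. Harmon. Anal.} 34, 2013.
\bibitem{Kae} L.~K\"ammerer. Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. arXiv:1703.07230.
\bibitem{KKV} L.~K\"ammerer, F.~Krahmer, T.~Volkmer. A sample efficient sparse FFT for arbitrary frequency candidate sets in high dimensions. \emph{Numer. Algorithms} 89:1479--1520, 2022. Numbering as in arXiv:2006.13053.
\bibitem{KPV} L.~K\"ammerer, D.~Potts, T.~Volkmer. High-dimensional sparse FFT based on sampling along multiple rank-1 lattices. \emph{Appl. Comput. Harmon. Anal.} 51:225--257, 2021. Numbering as in arXiv:1711.05152.
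\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.
\bibitem{Naz} F.~Nazarov. Complete version of Tur\'an's lemma for trigonometric polynomials on the unit circumference. In \emph{Complex Analysis, Operators, and Related Topics}, Oper. Theory Adv. Appl. 113, 239--246. Birkh\"auser, 2000.
\bibitem{PV} D.~Potts, T.~Volkmer. Sparse high-dimensional FFT based on rank-1 lattice sampling. \emph{Appl. Comput. Harmon. Anal.} 41:713--748, 2016.
\end{thebibliography}

\end{document}
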